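\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Limits on Ranking the Nodes of Electric Power Networks\\ under Colored Noise of Unknown Correlation Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The loss of phase coherence caused by a noisy node of a power network is governed by one resistance centrality when the noise correlation time $\tau$ is short, and by another when it is long. We determine how accurate any ranking of the nodes can be if it must serve for all $\tau$. The setting is the linearized, lossless swing dynamics with uniform inertia and damping, and errors are measured in the worst case over connected weighted networks of $N$ nodes. Each of the two established centralities can misorder a pair of nodes by a factor asymptotic to $N$. We construct networks on which every ranking errs by $(1-o(1))\sqrt N$, and give a ranking whose error never exceeds $(1+o(1))\sqrt N$. If only the most critical node is sought, the optimal factor is asymptotic to $N^{1/3}$. It is attained by the diagonal of the $3/2$ power of the Laplacian pseudoinverse. For a list of $k$ nodes the optimal factor is of order $N^{1/(3k)}$.
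\end{abstract}

\section{Introduction}

Power fluctuations of a given size disturb a grid more at some nodes than at others. Coletta, Bamieh and Jacquod~\cite{CBJ} quantified this for noise with correlation time $\tau$. For identical machines they expressed the phase coherence measure as a sum over Laplacian modes. At short $\tau$ this sum is determined by the resistance closeness centrality of the noisy node, which they proposed as the relevant measure of node criticality. At long $\tau$ a different spectral sum appears.

Tyloo, Pagnier and Jacquod~\cite{TPJ} identified the second sum with a resistance centrality of order two, and used the two centralities to rank nodes and to find the most critical ones, called key players. The two rankings differ markedly on a model of the European grid, and \cite{TPJ} closes by suggesting averaged rankings that cover several situations at once. Such a ranking would be useful, because a centrality describes the network alone, while the time scale of future fluctuations may be unknown.

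Related work has defined resistance centralities of any integer order~\cite{TJ} and the corresponding distances of any real order~\cite{Black}, and has used resistance measures for grid design~\cite{Nagpal}. Simulations show that the predictive value of network measures varies between network ensembles~\cite{Nauck}. For walk-based centralities that depend on a parameter, the limiting rankings and the number of rank exchanges have been studied~\cite{BK,DB}. To our knowledge, no worst-case guarantee is known for either resistance ranking away from its own limit in $\tau$, and no lower bound is known that applies to all rankings.

We obtain both, for the model and the performance measure of \cite[Sec.~V]{CBJ}: linearized lossless swing equations, uniform inertia and damping, and phase coherence. The \emph{distortion} of a ranking is the largest factor by which, at some $\tau$, a node causes more incoherence than one ranked as more critical. The \emph{regret} of a node is the largest factor by which it falls short of the true key player. Their worst-case values over connected weighted networks of $N$ nodes are as follows.

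\begin{center}
\begin{tabular}{lcc}
\hline
Rule & Regret & Distortion\\
\hline
Order $1$ centrality \cite{CBJ,TPJ} & $\sim N$ & $\sim N$\\
Order $2$ centrality \cite{TPJ} & $\sim N^{1/2}$ & $\sim N$\\
Order $3/2$ centrality & $\sim N^{1/3}$ & $\Theta(N^{1/2})$\\
Optimum over all rules & $\sim N^{1/3}$ & $\sim N^{1/2}$\\
\hline
\end{tabular}
\end{center}

In the last row the two criteria are optimized separately, and the rule may use any information except $\tau$. That row therefore limits every graph-theoretic centrality and every average of rankings. The lower bounds come from networks made of one hub and two tightly connected areas. The main tool for the upper bounds on distortion is an inequality showing that very slow Laplacian modes cannot discriminate strongly between two nodes.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:model} defines the model and the error criteria. Section~\ref{sec:areas} constructs the networks used for the lower bounds. Key players and watch lists are treated in Section~\ref{sec:key}, and complete rankings in Section~\ref{sec:rank}. Section~\ref{sec:trees} shows that polynomial errors persist on sparse networks with equal susceptances. Section~\ref{sec:conclusion} discusses the scope of the results.

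\section{Mathematical notation}\label{sec:notation}

A network is a connected undirected graph on $N\geq2$ nodes with weights $b_{ij}\geq0$. Its Laplacian $\bm L$ has eigenvalues $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_N$, orthonormal eigenvectors $\bm u^{(l)}$ and pseudoinverse $\bm L^\dagger$. We write $\bm 1$ for the vector of ones and $\hat{\bm e}_\alpha$ for the unit vector at node $\alpha$. All sums over $l$ exclude $l=1$. The weights $w_{\alpha l}=(u^{(l)}_\alpha)^2$ satisfy $\sum_l w_{\alpha l}\leq1$. The relation $f\sim g$ means $f/g\to1$ as $N\to\infty$.

For $1\leq\nu\leq2$ let
\begin{equation}
A^{(\nu)}_\alpha=\sum_l\frac{w_{\alpha l}}{\lambda_l^{\nu}},\qquad R_\alpha=A^{(1)}_\alpha,\qquad B_\alpha=A^{(2)}_\alpha .
\end{equation}
Up to a term independent of $\alpha$, $A^{(\nu)}_\alpha$ is the inverse resistance centrality of order $\nu$, defined for integer orders in \cite{TPJ,TJ}. A \emph{ranking of order $\nu$} sorts the nodes by decreasing $A^{(\nu)}_\alpha$, with ties broken arbitrarily. A \emph{key player of order $\nu$} is a node maximizing $A^{(\nu)}_\alpha$.

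Deleting row and column $\alpha$ of $\bm L$ gives a positive definite matrix $\bm L_{\alpha}$. We use the fact that a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse~\cite{BP}.

\section{POWER NETWORK MODEL}\label{sec:model}

\begin{assumption}[Identical machines]
Throughout, the network is lossless and Kron reduced, with effective susceptances $b_{ij}$. All nodes have inertia $m>0$ and damping $d>0$. The phase deviations obey
\begin{equation}\label{eq:swing}
m\ddot{\bm\varphi}+d\dot{\bm\varphi}+\bm L\bm\varphi=p\,\eta(t)\,\hat{\bm e}_\alpha ,
\end{equation}
where $\eta$ is centered and stationary with $\mathbb E[\eta(t)\eta(0)]=e^{-|t|/\tau}$. The amplitude $p\neq0$ does not depend on the noisy node $\alpha$.
\end{assumption}

Let $\mathcal P_\alpha(\tau)$ be the stationary value of $\mathbb E\sum_i(\varphi_i-\tilde\varphi)^2$, where $\tilde\varphi$ is the mean phase. The formula of \cite{CBJ}, rederived in the Appendix, can be written as
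\begin{equation}\label{eq:P}
\mathcal P_\alpha(\tau)=p^2\Big(1+\frac{m}{d\tau}\Big)V_\alpha(z),\qquad z=\frac d\tau+\frac m{\tau^2},
\end{equation}
with
\begin{equation}
V_\alpha(z)=\sum_l\frac{w_{\alpha l}}{\lambda_l(\lambda_l+z)} .
\end{equation}
The prefactor in (\ref{eq:P}) is common to all nodes, and $z$ ranges over $(0,\infty)$ as $\tau$ does. The function $V_\alpha$ decreases strictly from $V_\alpha(0)=B_\alpha$, while $zV_\alpha(z)$ increases strictly from $0$ to $R_\alpha$. Hence
\begin{equation}\label{eq:rho}
\rho(\beta,\alpha):=\sup_{\tau>0}\frac{\mathcal P_\beta(\tau)}{\mathcal P_\alpha(\tau)}\geq\max\Big\{\frac{R_\beta}{R_\alpha},\frac{B_\beta}{B_\alpha}\Big\}.
\end{equation}

A ranking is a total order of the nodes, most critical first. Its distortion is the maximum of $\rho(\beta,\alpha)$ over pairs in which $\alpha$ precedes or equals $\beta$. The regret of a nonempty set $\mathcal W$ of nodes is
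\begin{equation}
\sup_{\tau>0}\frac{\max_\beta\mathcal P_\beta(\tau)}{\max_{\alpha\in\mathcal W}\mathcal P_\alpha(\tau)} .
\end{equation}
For a single node $\alpha$ it equals $\max_\beta\rho(\beta,\alpha)$. These quantities depend only on $\bm L$, and do not change when $\bm L$ is multiplied by a positive constant.

\begin{proposition}[Elementary bounds]
For every node $\alpha$, $z\geq0$ and $1\leq\nu\leq2$,
\begin{align}
V_\alpha(z)&\geq\frac{R_\alpha^2}{1+zR_\alpha},\qquad V_\alpha(z)\geq\frac{\lambda_2B_\alpha}{\lambda_2+z},\label{eq:lower}\\
V_\alpha(z)&\leq\Big(\frac1{B_\alpha}+\frac z{R_\alpha}\Big)^{-1},\quad R_\alpha\leq\big(A^{(\nu)}_\alpha\big)^{1/\nu},\label{eq:upper}\\
\lambda_2^{-\nu}&\leq N\max_\beta A^{(\nu)}_\beta .\label{eq:gap}
\end{align}
The bounds (\ref{eq:upper}) also hold when all sums are restricted to one subset of modes of nonzero total weight.
\end{proposition}
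\begin{proof}
By Cauchy--Schwarz,
\[
R_\alpha^2\leq V_\alpha(z)\sum_lw_{\alpha l}(1+z/\lambda_l)\leq V_\alpha(z)(1+zR_\alpha).
\]
The second bound in (\ref{eq:lower}) holds because $\lambda/(\lambda+z)$ is nondecreasing in $\lambda$. The first bound in (\ref{eq:upper}) is Jensen's inequality for the concave function $x/(1+zx)$ at the points $x=1/\lambda_l$, with probabilities $w_{\alpha l}/(\lambda_lR_\alpha)$. The second is H\"older's inequality. Both arguments apply to a subset of the modes. Finally, $\sum_\beta A^{(\nu)}_\beta=\sum_l\lambda_l^{-\nu}$ gives (\ref{eq:gap}).
\end{proof}

\section{MULTI-AREA NETWORKS}\label{sec:areas}

Partition the nodes into areas $\mathcal S_0,\dots,\mathcal S_{k+1}$ of sizes $n_j\geq1$, and put $N_j=n_j+\dots+n_{k+1}$. For $j\leq k$, join each node of $\mathcal S_j$ to each node of every later area with susceptance $b_j\geq0$, where $b_0>0$. Join any two nodes of the same area with susceptance $b>0$.

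\begin{proposition}[Inter-area modes]\label{prop:areas}
For $0\leq j\leq k$, this network has a mode with eigenvalue
\begin{equation}\label{eq:mu}
\mu_j=b_jN_j+\sum_{i<j}b_in_i .
\end{equation}
Its squared components are $0$ on the areas before $\mathcal S_j$, $N_{j+1}/(n_jN_j)$ on $\mathcal S_j$, and $n_j/(N_jN_{j+1})$ on the later areas. The remaining nonzero modes contribute at most $b^{-\nu}$ to $A^{(\nu)}_\alpha$ and at most $b^{-2}$ to $V_\alpha(z)$.
\end{proposition}
\begin{proof}
Take the vector equal to $0$ before $\mathcal S_j$, to $N_{j+1}$ on $\mathcal S_j$, and to $-n_j$ afterwards. It has zero sum and squared norm $n_jN_jN_{j+1}$, and applying $\bm L$ multiplies it by $\mu_j$. These $k+1$ vectors are orthogonal. With $\bm 1$, they span the vectors that are constant on each area. The orthogonal complement is spanned by zero-sum vectors supported in a single area, which are eigenvectors with eigenvalues at least $b$.
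\end{proof}

We compute in the limit $b\to\infty$. For each $N$, the arguments below use finitely many of the numbers $A^{(\nu)}_\alpha$ and $V_\alpha(z)$, and the orderings they need are strict. Their conclusions therefore hold for a sufficiently large finite $b$.

The \emph{hub network} is the case $k=1$, $n_0=1$, $b_0=1/N$. Then $\mu_0=1$, and $\mu:=\mu_1$ can be given any value $\mu\geq1/N$ by the choice of $b_1$. Proposition~\ref{prop:areas} yields
\begin{equation}\label{eq:hub}
A^{(\nu)}_\alpha=\begin{cases}1-1/N,&\alpha\in\mathcal S_0,\\[1mm]
\dfrac{a_i\,\mu^{-\nu}+1/N}{N-1},&\alpha\in\mathcal S_i,\ i=1,2,\end{cases}
\end{equation}
where $a_1=n_2/n_1$ and $a_2=n_1/n_2$. The hub, which is the node in $\mathcal S_0$, has $R\sim B\sim1$. In the ranking of order $\nu$ it ties with $\mathcal S_i$ at
\begin{equation}\label{eq:tie}
\mu=\mu_i^*:=\big(a_i/(N-2)\big)^{1/\nu}.
\end{equation}
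It precedes $\mathcal S_i$ for larger $\mu$ and follows $\mathcal S_i$ for smaller $\mu$.

\section{KEY PLAYERS}\label{sec:key}

Let $\chi(\nu)=\max\{2-\nu,\nu-1\}$. On $[1,2]$, both $\chi(\nu)$ and $\chi(\nu)/\nu$ have their only minimum at $\nu=3/2$, where they equal $1/2$ and $1/3$.

\begin{proposition}[Optimal key player]\label{prop:key}
Fix $\nu\in[1,2]$.

(i) In every network, each key player of order $\nu$ has regret at most $N^{\chi(\nu)/\nu}$. For $\nu=3/2$ this is $N^{1/3}$.

(ii) There are networks in which every node has regret at least $(1-o(1))N^{1/3}$.

(iii) There are networks in which every key player of order $\nu$ has regret at least $(1-o(1))N^{\chi(\nu)/\nu}$.
\end{proposition}
\begin{proof}
(i) Let $\alpha$ be the key player and scale $\bm L$ so that $A^{(\nu)}_\alpha=1$. Then $\lambda_2\geq N^{-1/\nu}$ by (\ref{eq:gap}). Let $\langle\cdot\rangle$ denote the average with probabilities $w_{\alpha l}\lambda_l^{-\nu}$. Since $\langle\lambda^\nu\rangle\leq1$ and $0\leq2-\nu\leq\nu$, we have $\langle\lambda^{2-\nu}\rangle\leq1$. Jensen's inequality gives
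\[
V_\alpha(z)=\Big\langle\frac1{\lambda^{2-\nu}+z\lambda^{1-\nu}}\Big\rangle\geq\frac1{1+zN^{(\nu-1)/\nu}} .
\]
Every node $\beta$ has $A^{(\nu)}_\beta\leq1$, hence $R_\beta\leq1$ and $B_\beta\leq\lambda_2^{\nu-2}\leq N^{(2-\nu)/\nu}$. By (\ref{eq:upper}),
\[
\frac{V_\beta(z)}{V_\alpha(z)}\leq\frac{1+zN^{(\nu-1)/\nu}}{N^{-(2-\nu)/\nu}+z}\leq N^{\chi(\nu)/\nu}.
\]

(ii) Take the hub network with $n_1=\lfloor(N-1)/2\rfloor$ and $\mu\leq1$. By (\ref{eq:hub}), all nodes other than the hub have $R\sim1/(N\mu)$ and $B\sim1/(N\mu^2)$. By (\ref{eq:rho}), their regret is at least $(1-o(1))N\mu$, and that of the hub is at least $(1-o(1))/(N\mu^2)$. Choose $\mu=N^{-2/3}$.

(iii) In the same network $a_1\geq1\geq a_2$, so $\mu_1^*>1/N$ and $\mu_1^*\sim N^{-1/\nu}$. For $\mu$ slightly above $\mu_1^*$, the hub is the only key player of order $\nu$, and its regret is at least $(1-o(1))N^{(2-\nu)/\nu}$. For $\mu$ slightly below $\mu_1^*$, the key players are other nodes, with regret at least $(1-o(1))N^{(\nu-1)/\nu}$. Choose the side with the larger exponent.
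\end{proof}

An operator may monitor several nodes instead of one. The next result gives the benefit of doing so, with constants independent of the length of the list.

\begin{proposition}[Watch lists]\label{prop:list}
Let $k\geq1$ and $N\geq2$. Every network of $N$ nodes has a set of at most $k$ nodes with regret at most $1+N^{1/(3k)}$. In some network of $N$ nodes, every such set has regret at least $N^{1/(3k)}/8$.
\end{proposition}
\begin{proof}
\emph{Upper bound.} We cover the $z$ axis in geometric steps, as is done for approximate Pareto curves~\cite{PY}. Put $K=1+N^{1/(3k)}$, $U(z)=\max_\alpha V_\alpha(z)$ and $\Phi(z)=zU(z)$. Both functions are continuous. $U$ decreases from $B=\max_\alpha B_\alpha$, and $\Phi$ increases from $0$ to $\Phi(\infty)=R=\max_\alpha R_\alpha$.

Start from $y_0=\infty$. At step $i$, define $\zeta_i<y_{i-1}$ by $\Phi(\zeta_i)=\Phi(y_{i-1})/K$, and select a node $\alpha_i$ with $V_{\alpha_i}(\zeta_i)=U(\zeta_i)$. If $KU(\zeta_i)\geq B$, set $y_i=0$ and stop. Otherwise define $y_i\in(0,\zeta_i)$ by $U(y_i)=KU(\zeta_i)$. In both cases $V_{\alpha_i}\geq U/K$ between $y_i$ and $y_{i-1}$. This follows from the monotonicity of $zV_{\alpha_i}$ above $\zeta_i$ and from that of $V_{\alpha_i}$ below $\zeta_i$.

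Suppose the procedure does not stop at any of the first $k$ steps. Then
\begin{equation}\label{eq:steps}
B>KU(\zeta_k)\geq K^kU(\zeta_1),\qquad \Phi(\zeta_k)\leq RK^{-k}.
\end{equation}
Put $\delta=1-1/K$. The first bound in (\ref{eq:lower}) gives $U(\zeta_1)\geq R^2-R\Phi(\zeta_1)=\delta R^2$, so that $B>\delta K^kR^2$. The second bound in (\ref{eq:lower}), with (\ref{eq:gap}) and (\ref{eq:steps}), gives
\[
\Phi(\zeta_k)\geq\lambda_2\big(B-U(\zeta_k)\big)\geq\delta\sqrt{B/N}.
\]
Therefore $R^2K^{-2k}>\delta^3K^kR^2/N$. This means $N>(\delta K^k)^3\geq(K-1)^{3k}=N$, a contradiction.

\emph{Lower bound.} Let $x=(N/3)^{1/(3k)}$. Since $x/5\geq N^{1/(3k)}/8$ and regret is at least one, we may assume $x\geq5$. Now set $K=\lfloor x\rfloor$. Take a multi-area network with $n_j=K^{3j}$ for $j\leq k$, so that $n_{k+1}\geq n_k$. Solve (\ref{eq:mu}) successively for the $b_j$ that give $\mu_j=K^{-2j}$. They are positive, because by induction $b_i\leq\mu_i/N_i\leq K^{-2i-3k}$ for $i<j$, and thus $\sum_{i<j}b_in_i<K^{j-3k}\leq\mu_j$.

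Form $k+1$ groups, $\mathcal G_j=\mathcal S_j$ for $j<k$ and $\mathcal G_k=\mathcal S_k\cup\mathcal S_{k+1}$. A set of at most $k$ nodes misses some $\mathcal G_j$. At $z=K^{-2j}$ define
\[
f_i=\frac1{n_i\mu_i(\mu_i+z)}=\frac{K^j}{K^{j-i}+K^{i-j}}\leq\frac{K^j}2 .
\]
Mode $i$ contributes between $f_i/2$ and $f_i$ to $V(z)$ on $\mathcal S_i$, and $f_in_i^2/(N_iN_{i+1})$ on later areas. The latter is at most $f_k$ for $i=k$, and at most $f_iK^{-6(k-i)}/4$ for $i<k$. Hence $V(z)\geq K^j/4$ on $\mathcal S_j$, whereas outside $\mathcal G_j$
\[
V(z)\leq\frac{K^{j+1}}{K^2+1}+\frac{K^{j-6}}4<K^{j-1}.
\]
The regret exceeds $K/4\geq x/5$.
\end{proof}

In particular, $\lceil(\log_2N)/3\rceil$ nodes always suffice for regret at most $3$. Any constant regret requires a number of nodes of order $\log N$ in the worst case.

\section{COMPLETE RANKINGS}\label{sec:rank}

The proof of Proposition~\ref{prop:key} bounds $1/\lambda_2$ by the largest score in the network. A ranking must also compare nodes with much smaller scores, so a bound involving only the two nodes is needed. Given a threshold $s>0$, the superscripts $<$ and $>$ will restrict a sum to the modes with $0<\lambda_l\leq s$ and $\lambda_l>s$ respectively.

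\begin{proposition}[Slow modes]\label{prop:slow}
Let $\alpha,\beta$ be nodes, $r\geq\max\{R_\alpha,R_\beta\}$ and $0<\theta<1$. Put $s=\theta/(Nr)$ and $\kappa=8\theta/(1-\theta)$. Then
\begin{equation}\label{eq:slow}
\sum_{0<\lambda_l\leq s}\frac{(u^{(l)}_\alpha-u^{(l)}_\beta)^2}{\lambda_l^2}\leq\kappa^2\,V_\alpha(s).
\end{equation}
Consequently, for all $z\geq0$,
\begin{equation}\label{eq:slowV}
V^<_\beta(z)\leq(1+\kappa)^2V_\alpha(z),\qquad R^<_\beta\leq(1+\kappa)^2R_\alpha .
\end{equation}
\end{proposition}
\begin{proof}
Let $\bm\Pi$ be the orthogonal projector on the modes with $0<\lambda_l\leq s$. We first bound
\[
\Gamma=\max\{\|\bm\Pi\bm h\|:\bm h\in[0,1]^N\}.
\]
The matrix $\bm G=s(\bm L+s\mathbb I)^{-1}$ is symmetric and nonnegative, with unit row sums. Thus $\bm q=\bm G\hat{\bm e}_\alpha$ is a probability vector. Its spectral expansion gives $Nq_\alpha=1+x$ with $0\leq x\leq NsR_\alpha\leq\theta$, and
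\begin{equation}\label{eq:q}
\|\bm1-N\bm q\|^2=\sum_l\frac{N^2s^2w_{\alpha l}}{(\lambda_l+s)^2}\leq N^2s^2V_\alpha(s).
\end{equation}
By block inversion, $\bm W=\bm G-\bm q\bm q^\top/q_\alpha$ equals $s(\bm L_\alpha+s\mathbb I)^{-1}$ padded with a zero row and column. This is the classical decomposition of a random walk at its first visit to $\alpha$~\cite{AF}. So $\bm W$ is nonnegative, and its row $j$ sums to $1-q_j/q_\alpha$.

Let $\bm h$ attain $\Gamma$ and put $c=\bm q^\top\bm h\in[0,1]$. Then $\bm G\bm h-c\bm1=\bm W(\bm h-c\bm1)$, so
\[
(\bm G\bm h)_j-c=(1-q_j/q_\alpha)\,g_j
\]
for some $g_j\in[-c,1-c]$. Multiplying by $1+x=Nq_\alpha$ gives
\[
(1+x)(\bm G\bm h-c\bm1)=x\bm g+\bm\xi,\qquad \xi_j=(1-Nq_j)g_j .
\]
Apply $\bm\Pi$, which annihilates $\bm1$. On its range the eigenvalues of $\bm G$ are at least $1/2$, so $\|\bm\Pi\bm G\bm h\|\geq\Gamma/2$. Also $\|\bm\Pi\bm g\|\leq\Gamma$, because $\bm g+c\bm1\in[0,1]^N$. Using $|g_j|\leq1$ and (\ref{eq:q}),
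\[
\tfrac12(1+x)\Gamma\leq x\Gamma+Ns\sqrt{V_\alpha(s)} .
\]
Therefore $\Gamma\leq2Ns\sqrt{V_\alpha(s)}/(1-\theta)$.

Now let $\bm v=\bm L^\dagger(\hat{\bm e}_\alpha-\hat{\bm e}_\beta)$. By the maximum principle its entries lie between $v_\beta$ and $v_\alpha$, and
\[
v_\alpha-v_\beta=\sum_l\frac{(u^{(l)}_\alpha-u^{(l)}_\beta)^2}{\lambda_l}\leq2R_\alpha+2R_\beta\leq4r .
\]
Hence $\|\bm\Pi\bm v\|\leq4r\Gamma\leq\kappa\sqrt{V_\alpha(s)}$, which is (\ref{eq:slow}).

For $\lambda\leq s$ we have $\lambda/(\lambda+z)\leq s/(s+z)$. Moreover $sV_\alpha(s)/(s+z)\leq V_\alpha(z)$, term by term. Thus (\ref{eq:slow}) implies
\[
\sum_{0<\lambda_l\leq s}\frac{(u^{(l)}_\alpha-u^{(l)}_\beta)^2}{\lambda_l(\lambda_l+z)}\leq\kappa^2V_\alpha(z).
\]
The triangle inequality gives the first bound in (\ref{eq:slowV}). Multiplying it by $z$ and letting $z\to\infty$ gives the second.
\end{proof}

The function $z^2V_\alpha(z)$ increases strictly from $0$ to $\infty$, so each node has a unique $z_\alpha>0$ with
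\begin{equation}\label{eq:threshold}
Nz_\alpha^2\,V_\alpha(z_\alpha)=1 .
\end{equation}
The \emph{threshold ranking} sorts the nodes by increasing $z_\alpha$. It depends on $\bm L$ alone.

\begin{proposition}[Optimal ranking]\label{prop:rank}
There are networks in which every ranking has distortion at least $(1-o(1))\sqrt N$. In every network, the threshold ranking has distortion at most $\sqrt N+\mathcal O(N^{1/3})$, with an absolute implied constant.
\end{proposition}
\begin{proof}
Take the hub network with $n_1=\lfloor\sqrt N\rfloor$ and $\mu=1/N$. By (\ref{eq:hub}), a node of $\mathcal S_2$ has $R\sim N^{-1/2}$ and $B\sim N^{1/2}$, while the hub has $R\sim B\sim1$. Whichever of the two comes first, (\ref{eq:rho}) gives the lower bound.

For the upper bound, let $z_\alpha\leq z_\beta$. Then
\begin{equation}\label{eq:compare}
V_\beta(z_\alpha)\leq V_\alpha(z_\alpha)=1/(Nz_\alpha^2).
\end{equation}
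By (\ref{eq:lower}), both $y=z_\alpha R_\alpha$ and $y=z_\alpha R_\beta$ satisfy $Ny^2\leq1+y$. It follows that
\[
\max\{R_\alpha,R_\beta\}\leq r:=(\sqrt N+1)/(Nz_\alpha).
\]
For $z\geq z_\alpha$ we have $zV_\beta(z)\leq r$ and $zV_\alpha(z)\geq1/(Nz_\alpha)$, so $V_\beta(z)/V_\alpha(z)\leq\sqrt N+1$.

For $z\leq z_\alpha$, apply Proposition~\ref{prop:slow} with this $r$, so that $z_\alpha/s=(\sqrt N+1)/\theta$. By (\ref{eq:compare}),
\[
V_\beta^>(z)\leq B_\beta^>\leq\Big(1+\frac{z_\alpha}s\Big)V_\beta(z_\alpha)\leq\Big(1+\frac{z_\alpha}s\Big)V_\alpha(z).
\]
Adding (\ref{eq:slowV}), we obtain
\[
\rho(\beta,\alpha)\leq1+(\sqrt N+1)/\theta+(1+\kappa)^2 .
\]
Choose $1/\theta=1+N^{-1/6}$, for which $\kappa=8N^{1/6}$.
\end{proof}

The lower bound has a simple physical reading. Slow noise at the hub displaces the hub alone relative to the rest of the network. Slow noise in $\mathcal S_2$ displaces all the nodes of $\mathcal S_1$ by about the same amount, and is therefore $\sqrt N$ times worse. Fast noise in $\mathcal S_2$ is shared among many tightly coupled machines, and the comparison is reversed.

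\begin{proposition}[Resistance rankings]\label{prop:res}
For fixed $\nu\in[1,2]$, there are networks in which every ranking of order $\nu$ has distortion at least $(1-o(1))N^{\chi(\nu)}$. In every network, the distortion is at most $N+\mathcal O(N^{2/3})$ for $\nu=1$, at most $N+\sqrt N$ for $\nu=2$, and at most $32\sqrt N$ for $\nu=3/2$.
\end{proposition}
\begin{proof}
\emph{Lower bound.} Take the hub network with $n_1=\lceil(N-1)/(1+N^{\nu-1})\rceil$. Then $a_2\geq N^{1-\nu}$ and $a_2\sim N^{1-\nu}$. By (\ref{eq:tie}), $\mu_2^*>1/N$ and $\mu_2^*\sim1/N$. For $\mu\sim\mu_2^*$, the nodes of $\mathcal S_2$ have $R\sim N^{1-\nu}$ and $B\sim N^{2-\nu}$. Slightly above $\mu_2^*$ the hub precedes them, and (\ref{eq:rho}) gives distortion at least $(1-o(1))N^{2-\nu}$. Slightly below $\mu_2^*$ it follows them, which gives $(1-o(1))N^{\nu-1}$.

For the upper bounds, suppose $A^{(\nu)}_\beta\leq A^{(\nu)}_\alpha$.

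\emph{Order $1$.} Apply Proposition~\ref{prop:slow} with $r=R_\alpha$. We have $V_\beta^>(z)\leq r/(s+z)$, and $V_\alpha(z)\geq r/(r^{-1}+z)$ by (\ref{eq:lower}). Hence $\rho(\beta,\alpha)\leq N/\theta+(1+\kappa)^2$. Choose $1/\theta=1+N^{-1/3}$.

\emph{Order $2$.} Write $B=B_\alpha$. By (\ref{eq:upper}), $R_\alpha\leq\sqrt B$ and $V_\beta(z)\leq B/(1+z\sqrt B)$. If $R_\alpha^2\geq B/N$, the first bound in (\ref{eq:lower}) gives $\rho(\beta,\alpha)\leq B/R_\alpha^2\leq N$.

Otherwise, consider the vector of hitting times $\bm t=N(R_\alpha\bm1-\bm L^\dagger\hat{\bm e}_\alpha)$. It satisfies $t_\alpha=0$ and $\bm L\bm t=\bm1-N\hat{\bm e}_\alpha$, so its other entries are the row sums of the nonnegative matrix $\bm L_\alpha^{-1}$. By Cauchy interlacing, that matrix has an eigenvalue at least $1/\lambda_2$. Since $\|\bm L^\dagger\hat{\bm e}_\alpha\|=\sqrt B$,
\[
1/\lambda_2\leq\max_jt_j\leq N(R_\alpha+\sqrt B)\leq(N+\sqrt N)\sqrt B .
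\]
The second bound in (\ref{eq:lower}) now gives
\[
\frac{V_\beta(z)}{V_\alpha(z)}\leq\frac{1+z/\lambda_2}{1+z\sqrt B}\leq N+\sqrt N .
\]

\emph{Order $3/2$.} Write $A=A^{(3/2)}$. Apply Proposition~\ref{prop:slow} with $r=\max\{R_\alpha,R_\beta\}$ and $\theta=1/17$, so that $\kappa=1/2$. Scale $\bm L$, and with it $s$, so that the numbers $w_{\alpha l}/(\lambda_l\sqrt{\lambda_l+s})$ sum to one. Let $\langle\cdot\rangle$ be the average with these probabilities. Termwise comparison gives
\[
A^>_\alpha\leq\sqrt2,\quad \sqrt s\,V_\alpha(s)\leq1,\quad R^<_\alpha\leq2sV_\alpha(s),
\]
and $\langle\lambda^{3/2}\rangle\leq1$, whence $\langle\sqrt\lambda\rangle\leq1$.

Using $x^2-y^2\leq2x(x-y)$, Cauchy--Schwarz and (\ref{eq:slow}),
\begin{align*}
A^<_\alpha-A^<_\beta&\leq2\sum_{0<\lambda_l\leq s}\frac{u^{(l)}_\alpha}{\sqrt{\lambda_l}}\,\frac{u^{(l)}_\alpha-u^{(l)}_\beta}{\lambda_l}\\
&\leq2\kappa\sqrt{R^<_\alpha V_\alpha(s)}\leq\sqrt2 .
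\end{align*}
Since $A_\beta\leq A_\alpha$, it follows that $A^>_\beta\leq\sqrt8$. Thus $R^>_\beta\leq2$ and $B^>_\beta\leq\sqrt{8/s}$, and (\ref{eq:upper}) gives $V^>_\beta(z)\leq\sqrt8/(\sqrt s+z)$. On the other hand, by Jensen's inequality,
\[
V_\alpha(z)=\Big\langle\frac{\sqrt{\lambda+s}}{\lambda+z}\Big\rangle\geq\frac1{\langle\sqrt\lambda\rangle+z/\sqrt s}\geq\frac{\sqrt s}{\sqrt s+z}.
\]
With (\ref{eq:slowV}), this gives $\rho(\beta,\alpha)\leq\sqrt{8/s}+9/4$, which proves the claim if $s\geq1$. If $s<1$, then $R_\alpha=\langle\sqrt{\lambda+s}\rangle\leq2$, and $R_\beta\leq2+9R_\alpha/4\leq13/2$ by (\ref{eq:slowV}). Therefore $8/s=136Nr\leq884N$, and $\rho(\beta,\alpha)\leq30\sqrt N+9/4\leq32\sqrt N$.
\end{proof}

Among the orders $\nu\in[1,2]$, only $\nu=3/2$ attains the optimal exponent for either criterion. We have not determined the best constant in its distortion bound.

\section{SPARSE NETWORKS WITH EQUAL SUSCEPTANCES}\label{sec:trees}

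The multi-area networks are dense and have very unequal susceptances. Polynomial errors also occur without these features.

\begin{proposition}[Radial networks]
There is a constant $c_0>0$ for which the following holds. Among trees with unit susceptances and maximum degree three, there are arbitrarily large ones in which every node has regret at least $c_0N^{1/4}/\log^{3/4}N$. There are also arbitrarily large ones in which every key player of order $1$ has regret at least $c_0N/\log^3N$.
\end{proposition}
\begin{proof}
Attach a path of $\ell\geq1$ extra nodes to the root of a complete binary tree of depth $H$. Assume $\ell\leq N/4$ and $\ell^3\leq N^2$. For a node $\alpha$ and an edge $e$, let $\sigma_e$ be the fraction of nodes that $e$ separates from $\alpha$. The potential $\bm v=\bm L^\dagger\hat{\bm e}_\alpha$ drops by $\sigma_e$ across $e$. Hence
\[
R_\alpha=\sum_e\sigma_e^2,\qquad B_\alpha=\min_c\|\bm v-c\bm1\|^2 .
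\]
Each of the $2^i$ edges between depths $i-1$ and $i$ has $\sigma_e\leq2^{-i}$, unless it lies between $\alpha$ and the root.

If $\alpha$ is in the binary tree, the edges between $\alpha$ and the root contribute at most $H$ to $R_\alpha$. The other binary edges contribute at most $1$, and the path at most $\ell^3/N^2\leq1$. So $R_\alpha\leq H+2$. The tip of the path has $R\geq\ell(1-\ell/N)^2\geq\ell/2$. The regret of $\alpha$ is thus at least $\ell/(2H+4)$.

If $\alpha$ is on the path, let $c$ be the common value of $\bm v$ at depth $H$. Then $|v_j-c|\leq2^{-i}$ at depth $i$, and $|v_j-c|\leq\ell+1$ on the path. So $B_\alpha\leq2+\ell(\ell+1)^2$. The test vector equal to $\pm1$ on the two subtrees of the root, and to $0$ elsewhere, gives $\lambda_2\leq1/(2^H-1)$. By (\ref{eq:gap}), some node has $B\geq(2^H-1)^2/N$. The regret of $\alpha$ is thus at least a constant times $N/\ell^3$.

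For large $H$, the choice $\ell=\lceil(H2^H)^{1/4}\rceil$ gives the first claim. The choice $\ell=2H+5$ places every key player of order $1$ on the path, and gives the second.
\end{proof}

\section{CONCLUSION}\label{sec:conclusion}

For the phase coherence of identical machines in the linearized lossless model, no ranking that is independent of $\tau$ can guarantee an accuracy better than $(1-o(1))\sqrt N$ on all weighted networks. For the choice of one key player the limit is $(1-o(1))N^{1/3}$. Both limits are attained. The centralities that are exact for very fast and very slow noise miss them by powers of $N$. The centrality of order $3/2$ is asymptotically optimal for the key player, and optimal up to a constant factor for the ranking.

The variance $\mathcal P_\alpha$ is linear in the correlation function of the noise. The upper bounds of Propositions~\ref{prop:key}, \ref{prop:rank} and \ref{prop:res} therefore hold for any noise, Gaussian or not, whose correlation function is a positive mixture of decaying exponentials.

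The lower bounds require a wide range of correlation times. If $\tau$ is known within a factor $F$, then $z$ is known within $F^2$. By the monotonicity of $V_\alpha$ and $zV_\alpha$, ranking the nodes at the smallest such $z$ errs by at most $F^2$ on that range. We have not determined the optimal factors for heterogeneous machines, or for networks of bounded degree with equal susceptances.

\section{APPENDIX}
\subsection{Stationary variance of a mode}

Let $m\ddot x+d\dot x+\lambda x=\eta$ with $\lambda>0$. The stationary solution is the convolution of $\eta$ with the impulse response. Hence $\mathbb E[x\eta]$ and $\mathbb E[\dot x\eta]$ are the Laplace transforms of that response and of its derivative at $1/\tau$,
\[
\mathbb E[x\eta]=\frac1{\lambda+z},\qquad\mathbb E[\dot x\eta]=\frac1{\tau(\lambda+z)} .
\]
Multiply the equation of motion by $\dot x$ and by $x$, and take expectations. Stationarity gives $d\,\mathbb E[\dot x^2]=\mathbb E[\dot x\eta]$ and $\lambda\mathbb E[x^2]=m\mathbb E[\dot x^2]+\mathbb E[x\eta]$. Thus
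\[
\mathbb E[x^2]=\frac{1+m/(d\tau)}{\lambda(\lambda+z)} .
\]
Mode $l$ of (\ref{eq:swing}) is driven with amplitude $pu^{(l)}_\alpha$, and summing over $l\geq2$ gives (\ref{eq:P}).

\end{document}
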